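# A Short Proof of the Condorcet Guarantee for Weighted Soft Condorcet Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Background:** Weighted Soft Condorcet Optimization (SCO) rates agents by minimizing a sigmoid loss in which each comparison is weighted by its positions in a vote. Koivula's theorem states that a Condorcet winner is top-ranked if its margin is large enough, and that this can fail for small margins.

**Objectives and Research Questions:** We seek a simpler, self-contained proof of both parts of the theorem.

**Methods:** We study the loss as a function of one rating. For the negative part, we use votes on two agents to set the margins while giving every defeat of the Condorcet winner the maximum weight.

**Results:** Each part reduces to one inequality. The negative part gives more than the original statement: the Condorcet winner beats every opponent by exactly the prescribed margin, yet it receives the lowest possible rating at every global minimum. We also treat profiles of complete votes.

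**Conclusions:** The theorem follows from the signs of one agent's weighted margins.

## KEYWORDS

social choice; Condorcet consistency; weighted Kendall-tau distance

## 1 INTRODUCTION

Agents are often compared by treating each task or contest as a vote. A basic requirement on such a comparison is that an agent who beats every other agent head to head should come first. Soft Condorcet Optimization, due to Lanctot et al. [3], meets this requirement at every global minimum of its loss.

Koivula [2] proposed a weighted version of SCO that emphasizes the leading positions of each vote. Theorem 1 of that paper gives a margin above which the Condorcet guarantee survives. It also asserts that, for non-constant weights, any fixed margin is insufficient in a large electorate.

This paper contributes the following:

1. We give a short proof of both parts of the theorem (Section 4.1). The main simplification is in the second part, which needs no parity condition, exact evaluation of a weighted margin, or asymptotic error term.
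2. The same proof puts the Condorcet winner last, for every temperature and every rating interval. It extends to all non-constant positive weights.
3. We give counterparts for complete votes (Section 4.2). These are not used in the proof of the theorem.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Margins and Positions

McGarvey [4] realized arbitrary majority relations by adjusting one pair of candidates at a time. Our votes on two agents serve the same purpose. In Section 4.2 we use the fact that a ranking and its reversal cancel in pairwise counts but need not cancel in positional scores, which is central to Saari's analysis of voting outcomes [6]. Rotating the remaining candidates cyclically, as we do there, is also a standard device.

Margin thresholds are known for other rules that emphasize leading positions. For example, the 3-wise Kemeny rule of Gilbert et al. [1] is not Condorcet-consistent, but Phung and Hamel [5] show that it elects a candidate who takes three quarters of the votes in every duel. Our proofs do not rely on any of these results.

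### 2.2 Soft Condorcet Optimization

We use the model of [2, 3]. There is a set $\mathcal A$ of $m$ agents. A *vote* $v[0]\succ\dots\succ v[|v|-1]$ is a strict ranking of a subset of $\mathcal A$, and it is *complete* if it ranks all agents. A *profile* $[\succ]$ is a list of $n$ votes.

A vote that ranks both $a$ and $b$ is a *win* of $a$ over $b$ if $a$ comes earlier, and a *defeat* of $a$ by $b$ otherwise. The *margin* $M(a,b)$ is the number of these wins minus the number of these defeats. An agent $c$ is a *Condorcet winner with margin $k$* if $k=\min_{b\ne c}M(c,b)\ge1$.

SCO gives each agent a rating $\theta_a\in[\theta_{\min},\theta_{\max}]$, where $\theta_{\min}<\theta_{\max}$. Each win of $a$ over $b$ costs $\sigma(\theta_b-\theta_a)$, where $\sigma(z)=(1+e^{-z/\tau})^{-1}$ and $\tau>0$. Lanctot et al. [3, Theorem 1] observe that the total cost decreases in the rating of a Condorcet winner $c$. Every global minimum therefore *top-ranks* $c$, in the sense that $\theta_c=\theta_{\max}$. We reuse their monotonicity argument and give it in full. Section 5.1 covers unbounded ratings.

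## 3 MOTIVATION

The only earlier proof of the weighted theorem that we know is the one in [2]. Its first part bounds each weight by the extreme weights, and our first part is a normalized form of that estimate.

Its second part balances three groups of voters, evaluates the weighted margin of the Condorcet winner $c$ against one rival $b$, and controls a correction term as $n$ grows. That argument also leaves several points open:

- It requires $n-k$ to be even, and it takes the smallest weight to lie at the last two positions.
- The margins of $c$ over the remaining agents are 1 or 2, so the minimum margin equals $k$ only when $k\le2$.
- It infers $\theta_b>\theta_c$ from one negative weighted margin, although the other agents also influence both ratings.

We instead make *all* weighted margins of $c$ negative. The monotonicity argument of the first part then finishes the second part as well.

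## 4 WEIGHTED SCO

Fix weights $w(i,j)>0$ for $0\le i<j<m$. The weighted soft loss of [2] is

$$\tilde L_W([\succ],\theta)=\sum_{v\in[\succ]}\ \sum_{i<j<|v|}w(i,j)\,\sigma(\theta_{v[j]}-\theta_{v[i]}).\tag{1}$$

The principal examples are Vigna's weights [7], $w(i,j)=f(i)+f(j)$. Here $f(i)$ is $1/\ln(i+e)$ (logarithmic), $1/(i+1)$ (hyperbolic), or $1/(i+1)^2$ (quadratic).

A win or defeat at positions $i<j$ has weight $w(i,j)$. The *weighted margin* $M_W(a,b)$ is the total weight of the wins of $a$ over $b$ minus the total weight of its defeats by $b$.

> **Example 1 (Light Wins, Heavy Defeats).** Take three agents and hyperbolic weights, so that $w(0,1)=3/2$ and $w(0,2)=4/3$. Use 10 copies each of $c\succ a\succ b$ and $c\succ b\succ a$, and 19 copies each of $a\succ c$ and $b\succ c$. Then $c$ beats each opponent by 20 votes to 19, but
> $$M_W(c,a)=M_W(c,b)=10\cdot\tfrac32+10\cdot\tfrac43-19\cdot\tfrac32=-\tfrac16 .$$

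### 4.1 Theoretical Properties

Let $w_{\max}$ and $w_{\min}$ be the largest and smallest weights, and put

$$r=\frac{w_{\max}}{w_{\min}},\qquad \rho=\frac{r-1}{r+1}.$$

**Theorem 1 (Condorcet guarantee for weighted SCO).** Let $m\ge3$ and $k\ge1$.

(i) **Guarantee.** Suppose that a profile of $n$ votes has a Condorcet winner $c$ with margin $k$, and that $k/n>\rho$. Then $\theta_c=\theta_{\max}$ at every global minimum of $\tilde L_W$.

(ii) **Tightness.** Suppose that $w(0,1)=w_{\max}$ and $\rho>0$. For every $n$ beyond a bound depending only on $k$, $m$ and $w$, some profile of $n$ votes has a Condorcet winner $c$ with margin $k$ such that every global minimum of $\tilde L_W$ gives $c$ the rating $\theta_{\min}$ and another agent the rating $\theta_{\max}$.

Part (ii) is stated in [2] under the condition $k/n<\rho$. That condition implies $\rho>0$, so the statement above contains the original one.

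**Proof.** Fix an agent $c$. A win over $b$ of weight $u$ contributes $u\,\sigma(\theta_b-\theta_c)$ to (1). Since $\sigma(-z)=1-\sigma(z)$, a defeat by $b$ of weight $u$ contributes $u-u\,\sigma(\theta_b-\theta_c)$. Hence

$$\tilde L_W=\sum_{b\ne c}M_W(c,b)\,\sigma(\theta_b-\theta_c)+(\text{terms not involving }\theta_c).\tag{2}$$

As $\sigma$ is strictly increasing, every global minimum has $\theta_c=\theta_{\max}$ if all $M_W(c,b)$ are positive, and $\theta_c=\theta_{\min}$ if all are negative. In the latter case some other agent has rating $\theta_{\max}$. Otherwise, raising all ratings equally would give a global minimum with $\theta_c>\theta_{\min}$.

*Part (i).* Rescale the weights so that $w_{\min}+w_{\max}=2$, which changes neither $r$ nor the minimizers. Every weight is now within $\rho$ of 1, so for all $b\ne c$,

$$M_W(c,b)\ \ge\ M(c,b)-\rho n\ \ge\ k-\rho n\ >\ 0 .$$

*Part (ii).* Among the pairs $p<q$ with $w(p,q)<w_{\max}$, choose one with $p$ least. Put $\delta=w_{\max}-w(p,q)$ and fix an integer $t>k\,w_{\max}/\delta$. Build the profile as follows.

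1. For each $b\ne c$, take $t$ complete votes with $c$ at position $p$ and $b$ at position $q$.
2. Then, for each $b\ne c$, add two-agent votes $c\succ b$ or $b\succ c$ until $M(c,b)=k$.

To reach any larger number $n$ of votes, add votes between two agents other than $c$.

Every defeat of $c$ has weight $w_{\max}$. In step 1 this holds by the minimality of $p$, and in step 2 it holds because $w(0,1)=w_{\max}$. Against each $b$, the wins of $c$ outnumber its defeats by $k$. Each win weighs at most $w_{\max}$, and at least $t$ of them weigh $w_{\max}-\delta$. Therefore

$$M_W(c,b)\ \le\ k\,w_{\max}-t\delta\ <\ 0\qquad\text{for all }b\ne c.\qquad\square$$

We also recover the two corollaries in [2]. The first does not assume $w(0,1)=w_{\max}$, so it needs a small change to the construction.

**Corollary 1 (Constant weights).** For $m\ge3$, every global minimum top-ranks the Condorcet winner in every profile that has one exactly when $w$ is constant.

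**Proof.** If $w$ is constant, then $\rho=0$ and part (i) applies. Otherwise put $u=w(0,1)$, and let $q$ be least such that $w(p,q)\ne u$ for some $p<q$. Use votes of length $q+1$ in step 1. If some $p$ has $w(p,q)<u$, place $c$ at $p$ and $b$ at $q$. If there is no such $p$, choose $p$ with $w(p,q)>u$, and place $b$ at $p$ and $c$ at $q$.

In both cases, every win of $c$ weighs at most $u$ and every defeat weighs at least $u$. Thus $M_W(c,b)\le ku-t\,|w(p,q)-u|$, which is negative for large $t$. Now apply (2). $\square$

**Corollary 2 (Vigna weights).** For $m\ge3$, each of the logarithmic, hyperbolic and quadratic schemes can put a Condorcet winner last.

### 4.2 Complete Votes

The proof of Theorem 1 is finished. It uses votes on subsets, as the model allows. A statement about *all* large $n$ needs such votes, because complete votes force $n\equiv k\pmod 2$. Subject to this parity condition, there are short constructions with complete votes as well.

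**Proposition 1 (Tightness with complete votes).** Let $m\ge3$ and $k\ge1$, and let $w$ be non-constant. Let $n\equiv k\pmod2$ be sufficiently large in terms of $k$, $m$ and $w$.

(i) Some profile of $n$ complete votes has a Condorcet winner $c$ with margin $k$ and an agent $b\ne c$ whose weighted margins are all positive. Thus every global minimum top-ranks $b$.

(ii) If $w$ is non-increasing in each position, as Vigna's weights are, then some profile of $n$ complete votes has a Condorcet winner $c$ with margin $k$ whose weighted margins are all negative. Thus the conclusion of Theorem 1(ii) holds.

**Proof.** By (2), it is enough to establish the claims about margins.

*Part (i).* Choose $p<q$ with $\delta=|w(p,q)-w(0,1)|>0$, and an integer $t>k\,w(0,1)/\delta$. Start with $(n+k)/2$ complete votes that begin $c\succ b$ and $(n-k)/2$ that begin $b\succ c$. In $t$ votes, move this pair to positions $p,q$ without changing its order. Use votes of the first kind if $w(p,q)<w(0,1)$, and of the second kind otherwise.

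Then $M(c,b)=k$ and $M_W(b,c)=t\delta-k\,w(0,1)>0$. For every other agent $d$ and large $n$, we have $M(c,d)\ge n-2t\ge k$ and $M_W(b,d)\ge(n-t)w_{\min}-t\,w_{\max}>0$.

*Part (ii).* Let $s(i)=\sum_{j>i}w(i,j)-\sum_{j<i}w(j,i)$, so that $\sum_i s(i)=0$. Monotonicity gives $w(0,j)\ge w(0,m-1)\ge w(i,m-1)$, and also $w(0,1)=w_{\max}>w_{\min}=w(m-2,m-1)$. Hence $s(0)+s(m-1)>0$, and so some position $p$ has $s(p)+s(m-1-p)<0$.

Place $c$ at $p$ and rotate the other agents cyclically through the remaining positions. Pair each of these $m-1$ votes with its reversal. Each pair contributes 0 to $M(c,b)$. Together, the $m-1$ pairs contribute $s(p)+s(m-1-p)<0$ to $M_W(c,b)$, for every $b\ne c$.

Now take $k$ complete votes with $c$ first, and add $(n-k)/2$ pairs by running repeatedly through this list. Every $M(c,b)$ equals $k$, while every $M_W(c,b)$ tends to $-\infty$ as $n$ grows. $\square$

## 5 DISCUSSION

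### 5.1 Unbounded Ratings

The theorem in [2] does not name a domain for the ratings. We have used an interval, as do the experiments in [2] and the theorem in [3]. Our proofs also cover $\theta\in\mathbb R^m$. If all $M_W(c,b)$ are positive, then letting $\theta_c\to\infty$ in (2) shows that

$$\tilde L_W(\theta)-\inf\tilde L_W\ \ge\ \sum_{b\ne c}M_W(c,b)\,\sigma(\theta_b-\theta_c).$$

So the infimum is not attained, and $\theta_c-\theta_b\to+\infty$ for all $b\ne c$ along every minimizing sequence. If all $M_W(c,b)$ are negative, letting $\theta_c\to-\infty$ gives $\theta_c-\theta_b\to-\infty$ in the same way.

With minimizing sequences in place of minima, Theorem 1 and Proposition 1 therefore hold with strictly first and strictly last places. In particular, Proposition 1(i) then strictly displaces the Condorcet winner, using complete votes, for every non-constant $w$.

### 5.2 Limitations and Future Work

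On a bounded interval, several agents may share an extreme rating. Theorem 1(ii) and Proposition 1(ii) place $c$ strictly below the top, but Proposition 1(i) allows $c$ to tie with $b$. This cannot be avoided for complete votes and general weights, as Appendix A shows.

As in [2], tightness refers to a fixed margin and a growing electorate. We do not determine whether $\rho$ is the best possible threshold for each particular $w$.

## 6 CONCLUSION

Both parts of the Condorcet theorem for weighted SCO follow from monotonicity in one rating. After normalization, weighting changes a margin by at most $\rho n$, which gives the guarantee. When every defeat has maximum weight and enough wins weigh less, all weighted margins of the Condorcet winner are negative, and it receives the lowest rating.

## A TIES UNDER COMPLETE VOTES

This appendix supports the remark in Section 5.2 and is not used elsewhere. It shows that on every bounded interval, some non-constant weights with $w(0,1)=w_{\max}$ require incomplete votes to displace a Condorcet winner strictly.

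**Proposition 2.** Let $m=3$, $K=\sigma'(0)/\sigma'(\theta_{\max}-\theta_{\min})$ and $0<\varepsilon<(K+1)^{-2}$. Set $w(0,1)=w(1,2)=1+\varepsilon$ and $w(0,2)=1-\varepsilon$. If all votes are complete and $c$ is a Condorcet winner, then no global minimum rates another agent strictly above $c$.

**Proof.** Suppose that a global minimum has $\theta_b>\theta_c$, and let $d$ be the third agent. Put $x=M(c,b)>0$, $y=M(c,d)>0$, $z=M(b,d)$ and $\lambda=x-y+z$. The corresponding weighted margins are

$$X=x+\varepsilon\lambda,\qquad Y=y-\varepsilon\lambda,\qquad Z=z+\varepsilon\lambda .$$

Both sides of each identity are additive over votes and change sign under reversal. It therefore suffices to check the votes $c\succ b\succ d$, $c\succ d\succ b$ and $b\succ c\succ d$, where the identities hold with $\lambda=1,-1,-1$ respectively.

Up to a constant, the loss is

$$X\sigma(\theta_b-\theta_c)+Y\sigma(\theta_d-\theta_c)+Z\sigma(\theta_d-\theta_b).$$

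Let $\alpha,\beta,\gamma>0$ be the values of $\sigma'$ at these three arguments. Any two of them have ratio at most $K$. The partial derivatives in $\theta_c,\theta_b,\theta_d$ are $-X\alpha-Y\beta$, $X\alpha-Z\gamma$ and $Y\beta+Z\gamma$.

Since $\theta_c$ can be raised, $X\alpha+Y\beta\le0$, that is, $x\alpha+y\beta\le\varepsilon\lambda(\beta-\alpha)$. Thus $0<x+y\le\varepsilon K|\lambda|$, and

$$|X|,\ |Y|,\ |Z-\lambda|\ \le\ \varepsilon(K+1)|\lambda|\ <\ \frac{|\lambda|}{K+1}.$$

So $Z$ has the sign of $\lambda$, and $|Z|>K\max(|X|,|Y|)$. The term containing $Z$ therefore determines the signs of the derivatives in $\theta_b$ and $\theta_d$. Since $\theta_b$ can be lowered, $Z>0$. It follows that $\theta_d=\theta_{\min}$, $\lambda>0$ and $X>0$.

Raising $\theta_c$ to $\theta_b$ now lowers the loss by $X\Delta_1+Y\Delta_2$, where

$$\Delta_1=\sigma(\theta_b-\theta_c)-\sigma(0),\qquad \Delta_2=\sigma(\theta_b-\theta_d)-\sigma(\theta_c-\theta_d).$$

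Concavity of $\sigma$ on $[0,\infty)$ gives $\Delta_1\ge\Delta_2>0$. The decrease is thus at least $(X+Y)\Delta_2=(x+y)\Delta_2>0$, contradicting minimality. $\square$
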